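# PROX-REGULARITY AND THE TOPOLOGY OF MOREAU ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when passing from a function to its Moreau envelope leaves the topology of level sets unchanged. For a proper, l.s.c., superlinear function $f$ on $\mathbb R^n$, the envelope with parameter $\lambda$ preserves the cohomology of the level sets of all linear perturbations of $f$ if and only if $f+\frac1{2\lambda}|\cdot|^2$ is convex. More precisely, the largest gap between $f$ and its proximal hull lies between the maximum and the sum of $n$ numbers, which measure how long a change of cohomology can persist in each degree. The upper bound is sharp. For any proper, l.s.c. function, local preservation of cohomology by a single finite envelope forces prox-regularity. The converse holds, for small $\lambda$ and under a quadratic lower bound, for Clarke regular Lipschitz functions and for primal-lower-nice functions. It fails for general Lipschitz functions.

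**Keywords.** Prox-regularity, Moreau envelopes, proximal hulls, approximate proximal mappings, level sets, persistence, duality gaps, variational convexity.

*Mathematics Subject Classification.* Primary 49J52; Secondary 26B25, 55N31.

## 1. Introduction

A proper, lower semicontinuous (l.s.c.) function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is often studied, and minimized, through its *Moreau envelopes*
$$e_\lambda f(x)=\inf_{x'}\Big\{f(x')+\frac1{2\lambda}|x'-x|^2\Big\},\qquad \lambda>0. \tag{1.1}$$
Poliquin and Rockafellar [14] identified a large class of functions for which this works well locally. Let $\partial f$ denote the limiting subgradient mapping. The function $f$ is *prox-regular* at $\bar x$ for $\bar v$ if $\bar v\in\partial f(\bar x)$ and there exist $\varepsilon>0$ and $r\ge0$ such that
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac r2|x'-x|^2 \tag{1.2}$$
whenever $|x'-\bar x|<\varepsilon$ and
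$$v\in\partial f(x),\qquad |x-\bar x|<\varepsilon,\qquad |f(x)-f(\bar x)|<\varepsilon,\qquad |v-\bar v|<\varepsilon. \tag{1.3}$$
If $f$ also has a quadratic minorant and $\lambda$ is small, then near $\bar x+\lambda\bar v$ the proximal mapping is single-valued and $e_\lambda f$ has a Lipschitz gradient [14, Thm. 4.4].

That theorem describes the smoothness gained by regularizing. Our question concerns the shape that may be lost. An envelope can merge two wells of $f$, fill a hole in a level set, or enclose a new one. For which functions does none of this happen?

A single function can escape by accident: the level sets of $\sqrt{|x|}$ on the line are intervals, and so are those of its envelopes. But (1.3) involves all $v$ near $\bar v$, which suggests putting the question to all the tilted functions $f_v=f-\langle v,\cdot\rangle$. We therefore compare the sets
$$S(v,c)=\{x\mid f_v(x)\le c\}\ \subset\ S_\lambda(v,c)=\{x\mid e_\lambda f_v(x)\le c\}, \tag{1.4}$$
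where $e_\lambda f_v$ is the envelope of $f_v$. Within a compact set $Y$, their difference is measured by the relative Čech cohomology with rational coefficients,
$$H_\lambda(v,c;Y)=H\big(S_\lambda(v,c)\cap Y,\ S(v,c)\cap Y\big).$$
Here $H=\bigoplus_kH^k$. We call $\lambda$ *admissible* if $e_\lambda f$ is finite everywhere, and we write $B(x,\rho)$ for a closed ball.

**Definition 1.1.** Let $f(\bar x)$ be finite and $\lambda$ admissible. The envelope $e_\lambda f$ is *faithful at $\bar x$ for $\bar v$* if for every $\rho>0$ there exists $\delta\in(0,\rho]$ such that the restriction
$$H_\lambda\big(v,c;B(\bar x,\rho)\big)\to H_\lambda\big(v,c;B(\bar x,\delta)\big)$$
is zero whenever $|v-\bar v|\le\delta$ and $c\le f_v(\bar x)+\delta$.

Two balls are used in order to discard classes that come only from cutting the level sets with a sphere. The definition mentions no subgradients and no rates, and it treats each pair $(v,c)$ separately. We prove that it nevertheless implies the uniform estimate (1.2), with $r=1/\lambda$.

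Existing tests for prox-regularity rest on monotonicity of $\partial f$ [14], [15] or on generalized second derivatives [16]. The transfer of convexity properties to envelopes is studied in [1] and [10]. Good behavior of the proximal mapping is not a sufficient test, since that mapping can be locally Lipschitz where prox-regularity fails; see Jasper and Wang [9]. The easy half of our subject, that weakly convex functions and their envelopes have level sets of the same cohomology, is not claimed as new. A proximal homotopy of this kind is used by Ouyang and Milzarek [13] for second subderivatives. Our contribution lies in the converse direction, in its sharp quantitative form, and in its localization.

The closest ideas come from geometry. Aumann [2] characterized compact convex sets by the topology of their plane sections, and Kuiper [11] studied sets through the homology of their intersections with half-spaces. Such data determine a constructible set, by Schapira's inversion formula [18]; see also [7] and [21]. For general sheaves there is Tamarkin's invertible transform of Legendre type [20], and Vichery [22] has related microsupports to subgradients. From this work we take the idea of assembling all the tilted level sets into one space. The qualitative global statement, Theorem 3.3, is close in spirit to those inversion theorems. The accumulation of errors along a spectral sequence appears in the approximate nerve theorem of Govc and Skraba [8].

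Section 2 contains the two topological tools. In Section 3 we prove for superlinear $f$ the estimate
$$\max\{\beta_1,\dots,\beta_n\}\le\gamma\le\beta_1+\dots+\beta_n.$$
Here $\gamma$ is the largest gap between $f$ and its proximal hull, and $\beta_k$ is the longest range of levels over which a relative class of degree $k$ survives. An example shows that no coefficient on the right can be lowered.

Section 4 treats prox-regularity. Faithfulness implies it for every proper, l.s.c. function. For Clarke regular Lipschitz functions with a quadratic minorant, prox-regularity is equivalent to faithfulness of some envelope, and also to acyclicity of the sets of *approximate* proximal points. This provides a converse to [14, Thm. 4.4]. An example shows that Clarke regularity cannot simply be omitted. In Section 5 we obtain a topological bound on duality gaps and a topological criterion for local convexity of the envelopes.

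## 2. Cohomology of Level Sets

Throughout the paper, $f$ is proper and l.s.c. We call $f$ *superlinear* if $f(x)/|x|\to\infty$ as $|x|\to\infty$. With $\varphi=f+\frac1{2\lambda}|\cdot|^2$, expanding the square in (1.1) gives
$$e_\lambda f_v(x)=\frac1{2\lambda}|x|^2-\varphi^*\big(v+\lambda^{-1}x\big). \tag{2.1}$$
Thus $\lambda$ is admissible exactly when $\varphi^*$ is finite, that is, when $\varphi$ is superlinear. In that case $f$ has a quadratic minorant, $e_\lambda f_v(x)$ is continuous in $(x,v)$, and the infimum defining it is attained. Consequently
$$S_\lambda(v,c)=\bigcup_{x\in S(v,c)}B\Big(x,\sqrt{2\lambda\,(c-f_v(x))}\Big). \tag{2.2}$$
For $\theta\ge0$ we introduce the nonempty compact set of approximate proximal points
$$P_\lambda^\theta(z)=\Big\{x\ \Big|\ f(x)+\frac1{2\lambda}|x-z|^2\le e_\lambda f(z)+\theta\Big\}.$$
Completing the square shows that, for $y\in S_\lambda(v,c)$,
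$$\Big\{x\ \Big|\ f_v(x)+\frac1{2\lambda}|x-y|^2\le c\Big\}=P_\lambda^\theta(y+\lambda v)\quad\text{with }\theta=c-e_\lambda f_v(y). \tag{2.3}$$

A compact set is *acyclic* if it has the cohomology of a point. Besides homotopy invariance and the exact sequences, we use three classical facts about compact subsets of Euclidean spaces; see [19, Ch. 6] and [4, Ch. IV, §§4, 6].

*Continuity.* The cohomology of the intersection of a decreasing sequence of compact sets is the direct limit of their cohomologies.

*The Vietoris–Begle theorem.* A continuous surjection between compact sets whose fibers are acyclic induces an isomorphism in cohomology.

*The Leray spectral sequence.* Let $B$ be compact, and let $(X,A)$ be a compact pair in $\mathbb R^n\times B$ with slices $(X^w,A^w)$, $w\in B$. There are sheaves $\mathcal H^q$ on $B$ with stalks $H^q(X^w,A^w)$, and a first-quadrant spectral sequence with $E_2^{p,q}=H^p(B;\mathcal H^q)$ converging to $H^{p+q}(X,A)$. Both are natural with respect to inclusions of pairs.

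Our first tool turns information about the individual slices into an existence statement.

**Lemma 2.1.** *Let $B\subset\mathbb R^n$ be a closed ball of positive radius centered at $0$, and let*
$$(X_{-1},A_{-1})\subset(X_0,A_0)\subset\dots\subset(X_n,A_n)$$
*be compact pairs in $\mathbb R^n\times B$. Let $x_0\in\mathbb R^n$ and $s>0$. Assume the following.*

(a) *For $w\in B$ and $k=0,\dots,n$, the restriction $H^k(X_k^w,A_k^w)\to H^k(X_{k-1}^w,A_{k-1}^w)$ is zero.*

(b) *There is a continuous mapping $y:B\to\mathbb R^n$ such that $y(w)\in X_{-1}^w$ for all $w$, while $y(w)\in A_{-1}^w$ and $|y(w)-x_0|<s|w|$ for $w\in\operatorname{bd}B$.*

*Then $x_0-sw\in A_n^w$ for some $w\in B$.*

**Proof.** The spectral sequence gives filtrations
$$H^n(X_k,A_k)=F_k^0\supset F_k^1\supset\dots\supset F_k^{n+1}=0,$$
respected by restriction, in which $F_k^p/F_k^{p+1}$ is naturally a subquotient of $H^p(B;\mathcal H_k^{n-p})$. By (a), the morphism $\mathcal H_k^k\to\mathcal H_{k-1}^k$ is zero on every stalk, so it is zero. Hence restriction carries $F_k^{n-k}$ into $F_{k-1}^{n-k+1}$. Applying this for $k=n,n-1,\dots,0$, we find that
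$$H^n(X_n,A_n)\to H^n(X_{-1},A_{-1})\quad\text{is zero.} \tag{2.4}$$

Suppose that $\Phi(x,w)=x-x_0+sw$ has no zero on $A_n$. Then $\Phi$ maps $(X_n,A_n)$ into the pair
$$(D,D')=\big(\{|u|\le M\},\ \{m\le|u|\le M\}\big)$$
for all large $M$ and small $m>0$. For suitable $M$ and $m$, condition (b) makes $w\mapsto\Phi(y(w),w)$ linearly homotopic to $w\mapsto sw$ as a map $(B,\operatorname{bd}B)\to(D,D')$. It therefore induces a nonzero map on $H^n$. But it factors through the inclusion of $(X_{-1},A_{-1})$ in $(X_n,A_n)$, contrary to (2.4). $\square$

The second tool gives a condition under which relative classes vanish.

**Lemma 2.2.** *Let $\lambda$ be admissible, fix $v$ and $c$, and let $Y\subset Y'$ be closed balls. Suppose that for every $y\in S_\lambda(v,c)\cap Y$ the set in (2.3) is acyclic and lies in $Y'$. Then the restriction $H_\lambda(v,c;Y')\to H_\lambda(v,c;Y)$ is zero.*

**Proof.** Abbreviate the sets in (1.4) to $S$ and $S_\lambda$, and consider the compact pair
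$$Z=\Big\{(x,y)\ \Big|\ y\in Y,\ f_v(x)+\frac1{2\lambda}|x-y|^2\le c\Big\},\qquad Z_0=\{(y,y)\mid y\in S\cap Y\}.$$
The projection $\pi(x,y)=y$ maps $Z$ onto $S_\lambda\cap Y$ with acyclic fibers, and it maps $Z_0$ homeomorphically onto $S\cap Y$. By the Vietoris–Begle theorem and the five lemma, $\pi^*:H_\lambda(v,c;Y)\to H(Z,Z_0)$ is an isomorphism.

For $t\in[0,1]$ put $\pi_t(x,y)=y+t(x-y)$. By (2.2) and the convexity of $Y'$, each $\pi_t$ maps $(Z,Z_0)$ into $(S_\lambda\cap Y',S\cap Y')$. The image of $\pi_1$ lies in $S\cap Y'$, so $\pi_0^*=\pi_1^*=0$. Since $\pi_0^*$ is the restriction in question followed by $\pi^*$, that restriction is zero. $\square$

## 3. Distance to Weak Convexity

In this section $f$ is superlinear. Then every $\lambda$ is admissible, and the sets (1.4) are compact and uniformly bounded for bounded $(v,c)$. We may therefore work with $H_\lambda(v,c)=H(S_\lambda(v,c),S(v,c))$.

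The *proximal hull* of $f$ is
$$h=\varphi^{**}-\frac1{2\lambda}|\cdot|^2;$$
cf. [17, 1.44 and 11.26]. It is the largest l.s.c. minorant of $f$ that becomes convex when $\frac1{2\lambda}|\cdot|^2$ is added. It is superlinear because $h\ge f^{**}$. From (2.1) we obtain
$$e_\lambda h_v=e_\lambda f_v,\qquad h(0)=\sup_v\,e_\lambda f_v(0). \tag{3.1}$$
With the convention $\inf\emptyset=\infty$, define
$$\gamma=\inf\{b\ge0\mid f\le h+b\},$$
$$\beta_k=\inf\big\{b\ge0\ \big|\ H_\lambda^k(v,c+b)\to H_\lambda^k(v,c)\text{ is zero for all }v,c\big\}.$$
The number $\gamma$ is twice the uniform distance from $f$ to the l.s.c. functions $g$ for which $g+\frac1{2\lambda}|\cdot|^2$ is convex. The numbers $\beta_k$ refer only to the topology of level sets.

**Theorem 3.1.** *If $f$ is superlinear, then for every $\lambda>0$*
$$\max\{\beta_1,\dots,\beta_n\}\le\gamma\le\beta_1+\dots+\beta_n. \tag{3.2}$$

**Proof.** *The lower bound.* Let $\hat S(v,c)=\{x\mid h_v(x)\le c\}$. By (3.1), this set lies between $S(v,c)$ and $S_\lambda(v,c)$. Apply Lemma 2.2 to $h$, taking $Y=Y'$ to be a ball containing $S_\lambda(v,c)$. The sets (2.3) for $h$ are convex, so the identity map of $H(S_\lambda(v,c),\hat S(v,c))$ is zero. This group therefore vanishes, and the exact sequence of the triple shows that restriction gives an isomorphism
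$$H_\lambda(v,c)\cong H\big(\hat S(v,c),S(v,c)\big). \tag{3.3}$$
If $f\le h+b$, then $\hat S(v,c)\subset S(v,c+b)$. Hence restriction from level $c+b$ to level $c$ is zero on the right side of (3.3), and $\beta_k\le b$ for every $k$.

*The upper bound.* We may assume that $\beta_1,\dots,\beta_n$ are finite. Take $b_k>\beta_k$ and let $b=b_1+\dots+b_n$. We must show that $f\le h+b$ at each point of $\operatorname{dom}h$. Translations do not affect the $\beta_k$, so we take the point to be $0$.

Fix $s>0$ and $x_1\in\operatorname{dom}f$, and define levels
$$c_{-1}(w)=c_0(w)=h(0)+\frac s2|w|^2,\qquad c_k(w)=c_{k-1}(w)+b_k\quad(k=1,\dots,n).$$
Since $f_w(x_1)$ is affine in $w$, there exists $R>|x_1|/s$ such that
$$f_w(x_1)+\frac1{2\lambda}|x_1|^2\le c_0(w)\quad\text{when }|w|\ge R. \tag{3.4}$$
Over $B=B(0,2R)$, consider the compact pairs with slices
$$X_k^w=S_\lambda\big(w,c_k(w)\big),\qquad A_k^w=S\big(w,c_k(w)\big).$$

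Condition (a) of Lemma 2.1 holds for $k\ge1$ because $b_k>\beta_k$. For $k=0$, formula (2.2) joins every point of $X_0^w$ to $A_0^w$ by a segment in $X_0^w$, so $H^0(X_0^w,A_0^w)=0$.

For condition (b), take $x_0=0$ and
$$y(w)=\max\{0,\ |w|/R-1\}\,x_1.$$
When $|w|\le R$, we have $y(w)=0\in X_{-1}^w$ by (3.1). When $R\le|w|\le2R$, we have $|y(w)-x_1|\le|x_1|$, so $y(w)\in X_{-1}^w$ by (3.4). On $\operatorname{bd}B$ we have $y(w)=x_1\in A_{-1}^w$, again by (3.4), and $|x_1|<s|w|$.

The lemma yields $w$ such that $x=-sw$ satisfies $f_w(x)\le c_n(w)$. This says that
$$f(x)+\frac1{2s}|x|^2\le h(0)+b.$$
Thus $e_sf(0)\le h(0)+b$ for every $s>0$. Letting $s\searrow0$, we get $f(0)\le h(0)+b$. $\square$

In particular $\gamma\le n\max_k\beta_k$, with equality when $n=1$. When nonconvexity is measured along segments, as in the Hyers–Ulam theorem, the best constant grows only like $\log n$; see [12]. For the topological measurement, the full factor $n$ is needed.

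**Example 3.2.** *For any $n$, any $\lambda>0$ and any $\eta\in(0,1)$, there is an l.s.c. function with compact domain for which $\beta_k\le1$ for all $k$, while $\gamma\ge n-\eta$. Hence none of the coefficients on the right of (3.2) can be lowered.*

**Detail.** Let $\Delta$ be an $n$-simplex of diameter $\sqrt{2\lambda\eta}$. For $x\in\Delta$, let $f(x)$ be the dimension of the smallest face containing $x$, and let $f=\infty$ outside $\Delta$. Then $h$ majorizes the indicator of $\Delta$. For $x\in\Delta$, the convex function $h+\frac1{2\lambda}|\cdot-x|^2$ is at most $\eta$ at the vertices, so $h(x)\le\eta$. Therefore $\gamma\ge n-\eta$.

Suppose $\hat S(v,c)\neq\emptyset$, and let $p$ be a vertex maximizing $\langle v,\cdot\rangle$ over $\Delta$. Then $p\in S(v,c)$. As a point of $\Delta$ moves straight toward $p$, the term $-\langle v,\cdot\rangle$ does not increase, and neither $f$ nor $h$ rises more than $1$ above its initial value. The inclusion
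$$\big(\hat S(v,c),S(v,c)\big)\subset\big(\hat S(v,c+1),S(v,c+1)\big)$$
is thus homotopic, as a map of pairs, to the constant $p$. By (3.3), $\beta_k\le1$. $\square$

The case $\gamma=0$ answers the global form of our question. The answer can also be stated through numerical invariants, with no reference to maps between the level sets of different functions.

**Theorem 3.3.** *For superlinear $f$ and $\lambda>0$, the following are equivalent.*

(a) *The function $f+\frac1{2\lambda}|\cdot|^2$ is convex.*

(b) *For all $v$ and $c$, the inclusion $S(v,c)\subset S_\lambda(v,c)$ induces an isomorphism in cohomology.*

(c) *For all $v$ and $a<b$, the rank of $H(S_t(v,b))\to H(S_t(v,a))$ is independent of $t\in(0,\lambda]$.*

**Proof.** (a) $\Leftrightarrow$ (b). Under (a) we have $h=f$, so $H_\lambda(v,c)=0$ by (3.3). Under (b) all the $\beta_k$ vanish, so $f=h$ by Theorem 3.1.

(a) $\Rightarrow$ (c). Condition (a), and hence (b), holds with any $t\in(0,\lambda]$ in place of $\lambda$. The rank in (c) is then that of $H(S(v,b))\to H(S(v,a))$.

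(c) $\Rightarrow$ (b). Fix $v$ and omit it from the notation. Let $I_t(a,b)\subset H(S_t(a))$ be the image of the map in (c), and let $d(a,b)$ be its dimension. This is finite, because $S_t(a)$ lies in the interior of $S_t(b)$, so that a compact polyhedron fits between them.

Call $(a,b)$ *good* if $d(a-\varepsilon,b)=d(a,b)$ for some $\varepsilon>0$. The function $d(\cdot,b)$ is nondecreasing and integer-valued. Hence, for each $b$, the pair $(a,b)$ is good for a dense set of $a<b$.

Fix a good pair and $s\in(0,\lambda)$. The function $(t,x)\mapsto e_tf_v(x)$ is uniformly continuous on $[s,\lambda]\times S_\lambda(a)$; cf. [17, 1.25]. For $t'<t$ sufficiently close together in $[s,\lambda]$, we therefore have
$$S_t(a-\varepsilon)\subset S_{t'}(a)\subset S_t(a).$$
The composite restriction $I_t(a,b)\to I_{t'}(a,b)\to H(S_t(a-\varepsilon))$ has rank $d(a-\varepsilon,b)=d(a,b)$. Its first factor is thus injective, and it is bijective by (c). After finitely many such steps, we see that $I_\lambda(a,b)\to I_s(a,b)$ is an isomorphism.

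Given $c$, choose good pairs with $c<a_{j+1}<b_{j+1}<a_j$ and $a_j\to c$. Restriction carries $H(S_t(a_j))$ into $I_t(a_{j+1},b_{j+1})$. By continuity, the direct limit of the spaces $I_t(a_j,b_j)$ is therefore $H(S_t(c))$. It follows that $H(S_\lambda(c))\to H(S_s(c))$ is an isomorphism for every $s\in(0,\lambda)$. The sets $S_s(c)$ decrease to $S(c)$ as $s\searrow0$, so a second use of continuity gives (b). $\square$

## 4. Topological Characterizations of Prox-Regularity

We now drop superlinearity and turn to Definition 1.1. The restriction there to levels not much above $f_v(\bar x)$ corresponds to the restriction on function values in (1.3).

**Theorem 4.1.** *Let $f$ be proper and l.s.c., and suppose that for one admissible $\lambda$ the envelope $e_\lambda f$ is faithful at $\bar x$ for $\bar v$. Then $f$ is prox-regular at $\bar x$ for $\bar v$. In fact, there exists $\varepsilon>0$ such that (1.3) implies (1.2) for all $x'\in\mathbb R^n$, with $r=1/\lambda$.*

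**Proof.** The validity of (1.2) for all $x'$, with $r=1/\lambda$, is equivalent to
$$e_\lambda f_v(x)=f_v(x). \tag{4.1}$$

We first check this at $(\bar x,\bar v)$. Let $c=e_\lambda f_{\bar v}(\bar x)$, so that $c\le f_{\bar v}(\bar x)$ and $\bar x\in S_\lambda(\bar v,c)$. If $S(\bar v,c)$ missed a ball $B(\bar x,\rho)$, the constant function $1$ would be a class in $H^0_\lambda(\bar v,c;B(\bar x,\rho))$ with nonzero restriction to every smaller concentric ball. Faithfulness excludes this. Thus $\bar x$ belongs to the closed set $S(\bar v,c)$, which gives (4.1). In particular $\bar v\in\partial f(\bar x)$.

Next put $\rho_n=1$. For $k=n,\dots,0$, let $\rho_{k-1}$ be a number that Definition 1.1 associates with $\rho_k$, and set $\delta=\rho_{-1}$. Choose $\varepsilon\in(0,\delta/2)$ so small that
$$f_v(x)\le f_v(\bar x)+\delta\quad\text{when }|x-\bar x|<\varepsilon,\ \ f(x)<f(\bar x)+\varepsilon,\ \ |v-\bar v|\le\delta. \tag{4.2}$$

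Consider a pair $(x_0,v_0)$ satisfying (1.3) in which $v_0$ is a proximal subgradient. Since $f$ has a quadratic minorant, there exists $s>0$, possibly very small, with
$$f(x)\ge f(x_0)+\langle v_0,x-x_0\rangle-\frac1{2s}|x-x_0|^2\quad\text{for all }x. \tag{4.3}$$
Suppose that (4.1) fails at $(x_0,v_0)$. By continuity in $v$, there exists $\tau\in(0,\delta/2)$ such that
$$e_\lambda f_{v_0+w}(x_0)\le f_{v_0+w}(x_0)-\frac s2\tau^2\quad\text{when }|w|\le\tau. \tag{4.4}$$
For $w\in B=B(0,\tau)$, define
$$c(w)=f_{v_0+w}(x_0)+\frac s2\big(|w|^2-\tau^2\big),$$
$$X_k^w=S_\lambda\big(v_0+w,c(w)\big)\cap B(\bar x,\rho_k),\qquad A_k^w=S\big(v_0+w,c(w)\big)\cap B(\bar x,\rho_k).$$

These are the slices of nested compact pairs. We have $|v_0+w-\bar v|\le\delta$, and (4.2) gives $c(w)\le f_{v_0+w}(\bar x)+\delta$. Faithfulness therefore supplies condition (a) of Lemma 2.1. Condition (b) holds with $y\equiv x_0$, because $x_0\in X_{-1}^w$ by (4.4), and $x_0\in A_{-1}^w$ when $|w|=\tau$.

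The lemma yields $w$ such that $x=x_0-sw$ satisfies
$$f_{v_0+w}(x)-f_{v_0+w}(x_0)\le\frac s2\big(|w|^2-\tau^2\big).$$
By (4.3), however, the left side is at least $-\frac s2|w|^2+s|w|^2=\frac s2|w|^2$. This contradiction proves (4.1) at $(x_0,v_0)$.

Finally, any pair satisfying (1.3) is a limit of proximal subgradient pairs satisfying (1.3), with convergence of the function values. Equation (4.1) passes to the limit. $\square$

For the opposite direction we use approximate proximal points. Write $\bar z=\bar x+\lambda\bar v$ and consider the condition
$$P_\lambda^0(\bar z)=\{\bar x\},\quad\text{and }P_\lambda^\theta(z)\text{ is acyclic for all }z\text{ near }\bar z\text{ and all small }\theta\ge0. \tag{4.5}$$
The bound on $\theta$ is understood to be independent of $z$. For admissible $\lambda$, the first half of (4.5) already implies that
$$x\to\bar x\ \text{ and }\ f(x)\to f(\bar x),\quad\text{uniformly for }x\in P_\lambda^\theta(z),\text{ as }(z,\theta)\to(\bar z,0). \tag{4.6}$$
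Indeed, these points $x$ remain bounded, and by lower semicontinuity their cluster points lie in $P_\lambda^0(\bar z)$. The values converge because $f(x)+\frac1{2\lambda}|x-z|^2$ is within $\theta$ of $e_\lambda f(z)$.

**Proposition 4.2.** *If (4.5) holds for an admissible $\lambda$, then $e_\lambda f$ is faithful at $\bar x$ for $\bar v$. Consequently $f$ is prox-regular at $\bar x$ for $\bar v$.*

**Proof.** Let $\rho>0$. Suppose $|v-\bar v|\le\delta$, $c\le f_v(\bar x)+\delta$ and $y\in S_\lambda(v,c)\cap B(\bar x,\delta)$. The parameter in (2.3) satisfies
$$0\le\theta\le f_v(\bar x)+\delta-e_\lambda f_v(y).$$
Since $\bar x\in P_\lambda^0(\bar z)$, we have $e_\lambda f_{\bar v}(\bar x)=f_{\bar v}(\bar x)$. Hence $(y+\lambda v,\theta)\to(\bar z,0)$ uniformly as $\delta\searrow0$. For small $\delta$, the sets (2.3) are then acyclic by (4.5) and lie in $B(\bar x,\rho)$ by (4.6). Now apply Lemma 2.2 and Theorem 4.1. $\square$

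Acyclicity will be verified by a descent argument.

**Lemma 4.3.** *Let $K\subset\mathbb R^n$ be compact, and let $D:K\to K$ be continuous and homotopic in $K$ to the identity. Suppose that $D$ fixes a point $p$, and that some continuous $\ell:K\to\mathbb R$ satisfies $\ell(D(x))<\ell(x)$ for all $x\ne p$. Then $K$ is acyclic.*

**Proof.** Only $p$ can minimize $\ell$, so the sets $K_\sigma=\{x\in K\mid\ell(x)\le\ell(p)+\sigma\}$ decrease to $\{p\}$ as $\sigma\searrow0$. Each is invariant under $D$. Outside $K_\sigma$, compactness gives a positive lower bound on $\ell-\ell\circ D$. Some iterate of $D$ therefore maps $K$ into $K_\sigma$. That iterate is homotopic to the identity, so $H(K)\to H(K_\sigma)$ is injective. By continuity, $H(K)\to H(\{p\})$ is injective as well. $\square$

Recall that $f$ is *primal-lower-nice* (p.l.n.) at $\bar x$ if there exists $\kappa>0$ such that
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\kappa(1+|v|)|x'-x|^2 \tag{4.7}$$
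for all $x,x'$ near $\bar x$ and all $v\in\partial f(x)$. This class includes the convex, lower-$\mathcal C^2$ and strongly amenable functions [14]. For p.l.n. functions, condition (a) below holds whenever $\bar v\in\partial f(\bar x)$.

**Theorem 4.4.** *Let $f$ have a quadratic minorant and be finite at $\bar x$. Assume that $f$ is Lipschitz and Clarke regular on a neighborhood of $\bar x$, or that $f$ is p.l.n. at $\bar x$. Then the following are equivalent.*

(a) *The function $f$ is prox-regular at $\bar x$ for $\bar v$.*

(b) *Condition (4.5) holds for some admissible $\lambda$.*

(c) *The envelope $e_\lambda f$ is faithful at $\bar x$ for $\bar v$ for some admissible $\lambda$.*

*In that case, (b) and (c) hold for all sufficiently small $\lambda$.*

**Proof.** Proposition 4.2 and Theorem 4.1 give (b) $\Rightarrow$ (c) $\Rightarrow$ (a). It remains to derive (4.5) from (a) for all small $\lambda$.

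Using the quadratic minorant, we can decrease $\varepsilon$ and increase $r$ so that $r>0$ and (1.3) implies (1.2) for all $x'\in\mathbb R^n$. Take $\lambda<1/r$. The inequality at $(\bar x,\bar v)$ shows that $\lambda$ is admissible and that $P_\lambda^0(\bar z)=\{\bar x\}$. For $(z,\theta)$ near $(\bar z,0)$, put
$$\psi=f+\frac1{2\lambda}|\cdot-z|^2,\qquad K=P_\lambda^\theta(z)=\{x\mid\psi(x)\le\min\psi+\theta\}.$$
By (4.6), we may assume that $K$ lies in the interior of the neighborhood where the hypothesis on $f$ holds. We may also assume that each $x\in K$, together with $v=(z-x)/\lambda$, satisfies the three inequalities in (1.3).

If $x\in K$ and $0\in\partial\psi(x)$, then $v\in\partial f(x)$, and (1.2) becomes
$$\psi(x')\ge\psi(x)+\tfrac12(\lambda^{-1}-r)|x'-x|^2\quad\text{for all }x'.$$
Hence $\psi$ has a unique minimizer $p$, and $0\notin\partial\psi(x)$ for $x\in K\setminus\{p\}$. In each case we construct a mapping to which Lemma 4.3 applies.

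*The Lipschitz case.* We use a pseudo-gradient field, as in [5]. By regularity, $\partial\psi$ agrees near $K$ with the Clarke subdifferential. At each $x\in K\setminus\{p\}$ there is thus a unit vector $d$ with $\psi^\circ(x;d)<0$. The Clarke derivative $\psi^\circ$ is upper semicontinuous, and it is convex in $d$ [6]. A partition of unity therefore gives a continuous field $W$ on $K\setminus\{p\}$ with $|W|\le1$ and $\psi^\circ(x;W(x))<0$.

By upper semicontinuity and the mean value theorem, $\psi(x+tW(x))<\psi(x)$ for small $t>0$, locally uniformly in $x$. A second partition of unity gives a continuous function $\tau(x)\in(0,|x-p|]$ such that this inequality holds for $0<t\le\tau(x)$. Define
$$D_t(x)=x+t\,\tau(x)W(x)\quad(x\ne p),\qquad D_t(p)=p,\qquad t\in[0,1].$$
This is a homotopy in $K$ starting at the identity. Lemma 4.3 applies to $D_1$ with $\ell=\psi$.

*The p.l.n. case.* The function $\psi$ satisfies (4.7) on $K$, with a larger $\kappa$. For $x\in K$ and $t>0$, every minimizer $x'$ of $\psi+\frac1{2t}|\cdot-x|^2$ satisfies
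$$x'\in K,\qquad|x'-x|^2\le2t\theta,\qquad t^{-1}(x-x')\in\partial\psi(x').$$
If $x'$ and $x''$ are two such minimizers, adding the corresponding inequalities (4.7) gives
$$t^{-1}|x'-x''|^2\le2\kappa\big(1+\sqrt{2\theta/t}\,\big)|x'-x''|^2.$$
There is thus $t_0>0$, independent of $x$, such that the minimizer is unique for $t\le t_0$. Denote it by $D_t(x)$, and let $D_0(x)=x$. The mapping $(t,x)\mapsto D_t(x)$ is continuous for $t>0$ by uniqueness, compactness and lower semicontinuity. It is continuous at $t=0$ by the bound on $|x'-x|$.

Take $D=D_{t_0}$ and the continuous function $\ell=e_{t_0}\psi$. Then $D(p)=p$ and
$$\ell(D(x))\le\psi(D(x))=\ell(x)-\frac1{2t_0}|D(x)-x|^2.$$
If $D(x)=x$, then $0\in\partial\psi(x)$, so $x=p$. Lemma 4.3 applies again. $\square$

For sets, and for Lipschitz functions when all subgradients at $\bar x$ are tested, no regularity has to be assumed in advance.

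**Corollary 4.5.** (a) *A closed set $C$ is prox-regular at $\bar x\in C$ for the normal vector $0$ if and only if some envelope of its indicator $\delta_C$ is faithful at $\bar x$ for $0$.*

(b) *Let $f$ have a quadratic minorant and be Lipschitz around $\bar x$. Then $f$ is lower-$\mathcal C^2$ around $\bar x$ if and only if, for each $\bar v\in\partial f(\bar x)$, some envelope of $f$ is faithful at $\bar x$ for $\bar v$.*

**Proof.** (a) Prox-regularity of $C$ is equivalent to that of $\delta_C$ [14, Prop. 2.11], so sufficiency follows from Theorem 4.1. Conversely, rescaling normal vectors to length $\varepsilon/2$ in (1.2) shows that $\delta_C$ satisfies (4.7) with $\kappa=r/\varepsilon$, where we may take $r>0$. Theorem 4.4 then applies.

(b) Necessity follows from Theorem 4.4. For sufficiency, Theorem 4.1 gives prox-regularity at $\bar x$ for each element of the compact set $\partial f(\bar x)$. The mapping $\partial f$ is locally bounded with closed graph. A finite covering therefore yields one $r$ for which (1.2) holds for all $x,x'$ near $\bar x$ and all $v\in\partial f(x)$. Thus $f+\frac r2|\cdot|^2$ is convex near $\bar x$. $\square$

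For $f=\delta_C$, the sets in (4.5) are intersections of $C$ with small balls, which are known to be contractible when $C$ has positive reach [3]. The level sets tested in Corollary 4.5(a) are instead the intersections of $C$ with half-spaces.

Prox-regularity alone does not imply faithfulness, because limiting subgradients can overlook sharp local maxima.

**Example 4.6.** *There is a Lipschitz function on $\mathbb R^2$ that is prox-regular at $0$ for $0$, although none of its envelopes is faithful there.*

**Detail.** Let $U_j$ be the open disk with center $a_j=(4^{-j},0)$ and radius $\sigma_j=4^{-j-1}$. Count length with weight $5$ inside these disjoint disks and weight $1$ elsewhere. Let $f(x)$ be the infimum of the weighted lengths of paths from $0$ to $x$. Then $f$ is Lipschitz, $f(0)=0$ and $f\ge|\cdot|$.

For $x\ne0$ and small $t>0$, there exists $x'$ with $|x'-x|=t$ and $f(x')\le f(x)-t$. All subgradients at points other than $0$ therefore have norm at least $1$. With $\varepsilon=1$, condition (1.3) forces $x=0$, and then (1.2) holds with $r=0$.

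Let $c_j$ and $m_j$ be the maximum and minimum of $f$ on $\operatorname{bd}U_j$. Then
$$|a_j|\le c_j\le m_j+\pi\sigma_j<m_j+5\sigma_j\le f(a_j).$$
Fix $\lambda>0$ and $0<\delta\le\rho$. By (2.2), the set $S_\lambda(0,c_j)$ contains $B(0,\sqrt{2\lambda c_j})$. For large $j$ we thus have $c_j\le\delta$ and
$$\operatorname{cl}U_j\subset S_\lambda(0,c_j)\cap B(0,\delta),\qquad\operatorname{bd}U_j\subset S(0,c_j),\qquad a_j\notin S(0,c_j).$$
The generator of $H^2(\mathbb R^2,\mathbb R^2\setminus\{a_j\})$ defines a class in $H^2_\lambda(0,c_j;B(0,\rho))$. Its restriction to $B(0,\delta)$ is nonzero, because its further restriction to $(\operatorname{cl}U_j,\operatorname{bd}U_j)$ is nonzero. $\square$

## 5. Duality Gaps and Convexity of Envelopes

The formal limit $\lambda=\infty$ of Theorem 3.1 compares $f$ with $f^{**}$ and involves only the level sets of the tilts of $f$. Using reduced cohomology, let $\alpha_j$ be the infimum of the numbers $b\ge0$ such that
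$$\tilde H^j\big(S(v,c+b)\big)\to\tilde H^j\big(S(v,c)\big)$$
is zero whenever $S(v,c)\ne\emptyset$. Thus $\alpha_0$ measures the highest barrier between wells that a tilt can produce, and $\alpha_j$ plays the same role for holes of dimension $j$.

**Theorem 5.1.** *For superlinear $f$, the gap $\gamma_\infty=\inf\{b\ge0\mid f\le f^{**}+b\}$ satisfies*
$$\max\{\alpha_0,\dots,\alpha_{n-1}\}\le\gamma_\infty\le\alpha_0+\dots+\alpha_{n-1}.$$
*For the function in Example 3.2, $\alpha_0=\dots=\alpha_{n-1}=1$ and $\gamma_\infty=n$.*

**Proof.** If $f\le f^{**}+b$, the convex set $\{x\mid f^{**}(x)-\langle v,x\rangle\le c\}$ lies between $S(v,c)$ and $S(v,c+b)$. This gives the lower bound.

For the upper bound, translate a given point of $\operatorname{dom}f^{**}$ to $0$, take $b_k>\alpha_{k-1}$, and fix $s>0$ and $x_1\in\operatorname{dom}f$. Define $c_k(w)$ and $A_k^w$ as in the proof of Theorem 3.1, with $f^{**}(0)$ in place of $h(0)$. These sets are nonempty, because $\min f_w=-f^*(w)\le f^{**}(0)$.

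Choose a ball $B$ about $0$ on whose boundary $x_1\in A_{-1}^w$ and $|x_1|<s|w|$. Let $Y$ be a closed ball containing $A_n^w$ for all $w\in B$, and put $X_k=Y\times B$. Then $H^0(Y,A_i^w)=0$, and $H^k(Y,A_i^w)\cong\tilde H^{k-1}(A_i^w)$ naturally for $k\ge1$. Lemma 2.1 applies with $x_0=0$ and $y\equiv x_1$. As before, it gives
$$e_sf(0)\le f^{**}(0)+b_1+\dots+b_n,$$
and we let $s\searrow0$.

In Example 3.2, $f^{**}$ is the indicator of $\Delta$, so $\gamma_\infty=n$. The contraction used there shows that $\alpha_j\le1$, and the upper bound then forces equality. $\square$

In particular, a superlinear function is convex as soon as the nonempty level sets of all its tilts are acyclic, in line with the classical work [2], [11]. Every degree has to be checked.

**Example 5.2.** *For each $j\in\{0,\dots,n-1\}$ there is a nonconvex superlinear polynomial with $\alpha_i=0$ for all $i\ne j$.*

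**Detail.** Take $f(x',x'')=(|x'|^2-1)^2+|x''|^2$ on $\mathbb R^{j+1}\times\mathbb R^{n-j-1}$. The projection to $x'$ has convex fibers on every tilted level set, so we can disregard $x''$. For $v=0$, the nonempty level sets are a sphere, shells and balls.

For $v\ne0$, the critical points are $tv/|v|$ with $4t(t^2-1)=|v|$. One of them is a nondegenerate minimum. Besides it there may be none, a single degenerate one, or two nondegenerate ones of indices $j$ and $j+1$, in increasing order of value. Since the high level sets are contractible, Morse theory shows that each nonempty regular level set is contractible or homotopy equivalent to a $j$-sphere. The critical levels are covered by continuity. $\square$

We end with a local statement. Section 5 of [14] gives conditions on $\partial f$ under which the envelopes of a prox-regular function are locally convex. The following criterion involves no derivatives and does not presuppose prox-regularity.

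**Corollary 5.3.** *Let $f$ be superlinear with a unique minimizer $\bar x$. Suppose that the sets*
$$\{x\mid f_v(x)\le\min f_v+\theta\}$$
*are acyclic for all $(v,\theta)$ near $(0,0)$ with $\theta\ge0$. Then $f$ is prox-regular at $\bar x$ for $0$ with $r=0$. Moreover, for every $\lambda>0$ the envelope $e_\lambda f$ is convex on a neighborhood of $\bar x$.*

**Proof.** Normalize to $\bar x=0$ and let $g=f-\frac12|\cdot|^2$. The parameter $1$ is admissible for $g$, and the sets in the hypothesis are the sets $P_1^\theta(v)$ for $g$. By Proposition 4.2 and Theorem 4.1, $g$ satisfies (1.2) for all $x'$, with $r=1$, on a localization of the form (1.3). Since $\partial f=\partial g+I$, the same holds for $f$ with $r=0$ and a smaller $\varepsilon$.

Now fix $\lambda$. For $z$ near $0$, take $x\in P_\lambda^0(z)$ and $v=(z-x)/\lambda$. Since $P_\lambda^0(0)=\{0\}$, property (4.6) shows that $(x,v)$ satisfies (1.3). Therefore, for every $z'$,
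$$e_\lambda f(z')\ge\min_{x'}\Big\{f(x)+\langle v,x'-x\rangle+\frac1{2\lambda}|x'-z'|^2\Big\}=e_\lambda f(z)+\langle v,z'-z\rangle.$$
Thus $e_\lambda f$ has an affine support at every point of a ball around $0$, and it is convex on that ball. $\square$
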